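\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[title]{appendix}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\begin{document}
\title{\textbf{The Sharp Threshold of the Generalized Power Method for Joint Community Detection and Group Synchronization with Any Number of Communities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

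\begin{abstract}
We determine when the \textit{Generalized Power Method} (GPM) of Chen, Cheng and So converges to the ground truth of the \textit{stochastic group block model} over $\OO(d)$ or $\SO(d)$. Their theorem gives a sufficient condition for boundedly many communities and logarithmic degrees. We allow the number $K$ of communities and both edge probabilities to vary with $n$, and show that the threshold is $\Lambda=\log n$ for an explicit exponent $\Lambda$. Above it, GPM reaches accuracy $\tau$ in $O(\log(n/\tau)/\log\log n)$ iterations from every point within distance $c\sqrt{n/K}$ of the truth, where $c$ does not depend on $K$. Below it, for all $K=o(n/\log n)$, either GPM converges to the truth from no initial point, or recovery is impossible for every estimator. A spectral initializer finds a suitable starting point whenever $K=o(\Lambda)$. For fixed $K$ and logarithmic degrees, the total running time is $O(n\log^2n/\log\log n)$, and the recovery region strictly contains those published for GPM and for semidefinite programming. The same analysis shows that subtracting a multiple of the edge count from the scores of GPM moves its threshold to the information-theoretic limit.
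\end{abstract}

\bigskip
\noindent{\bf Keywords:} Community detection, group synchronization, Generalized Power Method, sharp threshold, growing number of communities, exact recovery

\section{Introduction}
When the edges of a network carry relative measurements from a group, the consistency of these measurements reveals which agents belong together. Clustering and synchronization are then best performed jointly. A standard example is class averaging in cryo-electron microscopy, where images have to be both sorted and aligned. Fan, Khoo and Zhao \cite{FKZ} introduced a model for this task. There are $n$ agents in $K$ communities of size $m=n/K$, and each agent holds an unknown element of a group $\G$. A pair inside a community reveals its relative element with probability $p$. A pair across two communities reports a uniformly random element with probability $q$.

Existing guarantees mostly concern fixed $K$ and the logarithmic regime $p=\alpha\log n/n$, $q=\beta\log n/n$. For two communities, a semidefinite program (SDP) was analyzed in \cite{FKZ}, and a spectral method in \cite{FKZspec} under a condition with an unspecified constant. Chen, Cheng and So \cite{CCS} proposed the Generalized Power Method (GPM), which alternates a matrix multiplication with a projection onto the non-convex feasible set. Their main result states that a well-initialized GPM recovers the truth in $O(n\log^2n)$ time if
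\begin{equation}\label{eq:old}
z<\alpha\quad\text{and}\quad\alpha-z\log\frac{e\alpha}{z}>K,\qquad\text{where }z=\sqrt{2K\beta}.
\end{equation}
The SDP condition in \cite{FKZ} is \eqref{eq:old} with $K=2$, improved to $z=\sqrt{2\beta}$ for $\SO(2)$. Later, Wang and Zhao \cite{WZ} proposed multi-frequency methods for $\SO(2)$. Fan and Zhao \cite{FZ} found the threshold of the maximum likelihood estimator for two communities and a finite group, and pointed out that the guarantees of efficient algorithms are far from it.

Two questions were left open in \cite{CCS}. First, the experiments there show GPM succeeding well outside the region \eqref{eq:old}, and the authors suggested that their assumption of a positive margin at every node might be avoidable. Second, they asked what happens when $K$ grows with $n$ and in wider parameter regions. This paper answers both.

\subsection{Contributions}
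Let $\psi(t)=\E\exp(t\,\tr(\bm R)/d)$, where $\bm R$ is uniform on $\G$. The behavior of GPM is governed by
\[
\Lambda_0=m\,\sup_{t\ge0}\big\{p(1-e^{-t})-q(\psi(t)-1)\big\}.
\]
\begin{itemize}
\item The iteration of \cite{CCS}, without modification, has the sharp threshold $\Lambda_0=\log n$. This holds at every edge density and for all $K=o(n/\log n)$. The new region strictly contains \eqref{eq:old} and the SDP region of \cite{FKZ}. Except for $\SO(2)$, it contains \eqref{eq:old} even after $\beta$ is replaced by $\beta/d^2$.
\item The number of iterations drops from $O(\log(n/\tau))$ to $O(\log(n/\tau)/\log\log n)$, uniformly in $K$. For large $K$ this needs a different argument, because both main ingredients of the proof in \cite{CCS} become false. Some nodes prefer a wrong community, and the noise exceeds the signal in operator norm.
\item We give an initializer that works for $K=o(\Lambda_0)$, hence for $K=o(\log n)$ down to the threshold, including the case $p=q$. We also find the sharp threshold for a one-parameter family of variants of GPM. For $q=O(p)$, this family reaches the information-theoretic limit $mp=\log n$.
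\end{itemize}

\subsection{Organization}
Sections \ref{sec:pre} and \ref{sec:form} contain the background and the model, and Section \ref{sec:method} describes the iteration. Section \ref{sec:main} states the results and proves the convergence theorem. The initializer appears in Section \ref{sec:init}. Section \ref{sec:eval} compares the threshold with earlier conditions, and Section \ref{sec:conc} discusses what remains open. The remaining proofs are in the Appendix.

\subsection{Notations}
Large matrices are divided into $d\times d$ blocks $\bm X_{ij}$, and $\bm X_{\times l}$ is the $l$-th block column. The blocks of $\bm U\in\R^{nd\times d}$ are $\bm U_1,\dots,\bm U_n$, and its support is the set of $i$ with $\bm U_i\ne\bm0$. We write $\nm{\cdot}$, $\nm{\cdot}_F$ and $\nm{\cdot}_*$ for the operator, Frobenius and nuclear norms, and $\ip{\bm X,\bm Y}=\tr(\bm X^\top\bm Y)$.

The parameters $d\ge2$, $\theta\in[0,1)$, $\eta\in(0,1/2)$ and $C_0$ below are fixed. The parameters $K\ge2$, $p>0$ and $q\ge 0$ may depend on $n$, which is taken sufficiently large. The letter $C$ denotes a constant that may change between occurrences. It depends only on the fixed parameters, as do the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$.

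\section{Preliminaries}\label{sec:pre}
\subsubsection*{Community detection}
A balanced labeling $\kappa:[n]\to[K]$ takes each value $m$ times. Its clustering matrix $\bm H\in\{0,1\}^{n\times K}$ has $(i,l)$ entry $1$ exactly when $\kappa(i)=l$. Let $\mathcal H$ be the set of these matrices.
\begin{prop}[\cite{WLZS}, Proposition 1]\label{prop:assign}
For any $\bm M\in\R^{n\times K}$, a maximizer of $\ip{\bm H,\bm M}$ over $\mathcal H$ can be found in $O(K^2n\log n)$ time.
\end{prop}

\subsubsection*{Group synchronization}
Let $\G\in\{\OO(d),\SO(d)\}$. For $\bm X\in\R^{d\times d}$ we have $\max_{\bm Q\in\OO(d)}\ip{\bm Q,\bm X}=\nm{\bm X}_*$, and the maximum is attained at an orthogonal polar factor of $\bm X$. For a Haar distributed $\bm R\in\G$, put
\[
\xi=\tr(\bm R)/d\in[-1,1],\qquad\psi(t)=\E e^{t\xi},\qquad\nu=\E\xi^2 .
\]
\begin{lem}\label{lem:psi}
We have $\E\bm R=\bm0$ and $\nu=1/d^2$, except that $\nu=1/2$ for $\SO(2)$. For $t\ge0$ and $\bm Q\in\OO(d)$,
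\[
\E e^{t\ip{\bm Q,\bm R}/d}\le\psi(t),\qquad\nu t^2/2\le\psi(t)-1\le\nu(e^t-1-t),\qquad\psi'(t)\le te^t .
\]
\end{lem}
\begin{proof}
The matrix $\bm\Pi_k=\E\bm R^{\otimes k}$ is the orthogonal projector onto the $\G$-invariant tensors. Hence $\E\ip{\bm Q,\bm R}^k=\ip{\bm Q^{\otimes k},\bm\Pi_k}\le\tr(\bm\Pi_k)=d^k\E\xi^k$, and $\E\xi^k\ge0$. No nonzero vector is invariant, so $\bm\Pi_1=\bm0$. The rank of $\bm\Pi_2$ is the dimension of the commutant of $\G$, which is $2$ for $\SO(2)$ and $1$ otherwise. Since $\E\xi^k\le\nu$ for $k\ge2$, the inequalities follow by comparing power series.
\end{proof}

\section{Problem formulation}\label{sec:form}
The model, the feasible sets and the error metric are those of \cite{CCS}.

\subsection{The probabilistic model}
Fix a balanced labeling $\kappa^*$ with communities $\I_1,\dots,\I_K$, and elements $\bm R_1^*,\dots,\bm R_n^*\in\G$. In the stochastic group block model $\mathrm{SGBM}(n,p,q,K,d,\G)$, pairs are joined independently, with probability $p$ inside a community and $q$ otherwise. The observation is the symmetric matrix $\bm A\in\R^{nd\times nd}$ with $\bm A_{ii}=\bm I_d$ and, for $i<j$,
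\[
\bm A_{ij}=\begin{cases}
\bm R_i^*\bm R_j^{*\top},&\text{if $i,j$ are joined and }\kappa^*(i)=\kappa^*(j),\\
\text{an independent Haar element of }\G,&\text{if $i,j$ are joined and }\kappa^*(i)\ne\kappa^*(j),\\
\bm0,&\text{otherwise.}
\end{cases}
\]
Let $\bm B\in\{0,1\}^{n\times n}$ be the adjacency matrix of the graph, with ones on the diagonal. We write $L=mp$.

\subsection{The joint optimization problem}
Encode a balanced labeling $\kappa$ and elements $\bm R_i\in\OO(d)$ by the matrix $\bm V\in\R^{nd\times Kd}$ with $\bm V_{i\kappa(i)}=\bm R_i$ and all other blocks zero. These matrices form the set $\F$, and those with all $\bm R_i\in\G$ form the subset $\mathcal E$. The truth is $\bm V^*\in\mathcal E$. The clustering matrices of $\bm V,\bm V',\bm V^*$ are denoted by $\bm H,\bm H',\bm H^*$. Given an \textit{offset} $\theta\in[0,1)$, define
\[
\Phi(\bm V',\bm V)=\frac1d\ip{\bm V',\bm A\bm V}-\theta\ip{\bm H',\bm B\bm H},
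\]
and consider
\begin{equation}\label{eq:joint}
\max_{\bm V\in\mathcal E}\Phi(\bm V,\bm V).
\end{equation}
For $\theta=0$ this is the program studied in \cite{FKZ,CCS}. A positive offset penalizes an edge that lies inside a community but disagrees with the proposed group elements. \emph{Whenever $\theta>0$, we assume that $q\le C_0p$.} No relation between $p$ and $q$ is assumed when $\theta=0$.

\subsection{The metric of estimation error}
Let $\mathcal P_K(\G)$ be the group of $K\times K$ block matrices with exactly one nonzero block in each block row and block column, that block being in $\G$. The error of $\bm V$ is
\[
\epsilon_\G(\bm V)=\min_{\bm Q\in\mathcal P_K(\G)}\nm{\bm V-\bm V^*\bm Q}_F,
\]
and we abbreviate $\epsilon=\epsilon_{\OO(d)}$. A misplaced node contributes $2d$ to the squared error, so $\epsilon(\bm V)<2$ implies that the communities are exactly right. Also,
\begin{equation}\label{eq:inv}
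\Phi(\bm V'\bm Q,\bm V\bm Q)=\Phi(\bm V',\bm V)\qquad\text{for all }\bm Q\in\mathcal P_K(\OO(d)).
\end{equation}
Replacing $\bm A_{ij}$ by $\bm R_i^{*\top}\bm A_{ij}\bm R_j^*$ and $\bm V_{il}$ by $\bm R_i^{*\top}\bm V_{il}$ preserves $\Phi$, the errors and the law of the outliers. In the analysis of the algorithms we therefore take $\bm R_i^*=\bm I_d$ for all $i$.

\section{A non-convex methodology}\label{sec:method}
Each iteration maximizes $\Phi(\,\cdot\,,\bm V^t)$ over $\F$. Ties may be broken arbitrarily.

\begin{algorithm}[H]
\caption{GPM with offset $\theta$}\label{alg:gpm}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bm A$ and $\bm V^0\in\F$
\For{$t=0,\dots,T-1$}
\State $M^t_{il}\leftarrow\frac1d\nm{(\bm A\bm V^t)_{il}}_*-\theta(\bm B\bm H^t)_{il}$ for all $i\in[n]$, $l\in[K]$
\State choose a balanced labeling $\kappa$ maximizing $\sum_iM^t_{i\kappa(i)}$
\State let $\bm V^{t+1}$ encode $\kappa$ and the orthogonal polar factors of the blocks $(\bm A\bm V^t)_{i\kappa(i)}$
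\EndFor
\State if $\G=\SO(d)$, negate the last column of every block of $\bm V^T$ with determinant $-1$
\State \textbf{Return:} $\bm V^T$
\end{algorithmic}
\end{algorithm}

For $\theta=0$, the update is the projection of $\bm A\bm V^t$ onto $\F$, which is exactly the iteration of \cite{CCS}. Only the final rounding differs: \cite{CCS} multiplies a block by its determinant, which corrects the determinant only for odd $d$. We count a $d\times d$ singular value decomposition as one operation. By Proposition \ref{prop:assign}, an iteration on a graph with $N_e$ edges costs $O(N_e+K^2n\log n)$.

\section{Main result}\label{sec:main}
\subsection{Statement of the main result}
\begin{defi}
The recovery exponent is $\Lambda_\theta=\sup_{t\ge0}g(t)$, where
\[
g(t)=mp\big(1-e^{-(1-\theta)t}\big)+mq\big(1-e^{-\theta t}\psi(t)\big).
\]
\end{defi}

\begin{thm}[Main]\label{thm:main}
Let $\bm A$ be drawn from $\mathrm{SGBM}(n,p,q,K,d,\G)$, and suppose that
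\begin{equation}\label{eq:cond}
\min\{\Lambda_\theta,\,mp\}\ge(1+\eta)\log n .
\end{equation}
There are constants $\rho$ and $C$, independent of $n,p,q,K$, such that the following holds with probability $1-n^{-\Omega(1)}$. For every $\bm V^0\in\F$ with $\epsilon(\bm V^0)\le\sqrt m/\rho$, the iterates of Algorithm \ref{alg:gpm} satisfy $\epsilon(\bm V^{t+1})\le\frac12\epsilon(\bm V^t)$. Moreover, for every $\tau\in(0,1]$ and
\[
T\ge C\,\frac{\log(n/\tau)}{\log\log n},
\]
the output lies in $\mathcal E$, has the true communities, and satisfies $\epsilon_\G(\bm V^T)\le\tau$.
\end{thm}

\begin{rmk}
Since $\Lambda_0\le mp$, condition \eqref{eq:cond} for the original GPM is simply $\Lambda_0\ge(1+\eta)\log n$. The initial point may depend on $\bm A$. The requirement on it has the same form as condition (iii) of \cite[Theorem 1]{CCS}. Condition (i) of that theorem asks that every node score its own community highest at $\bm V^*$. When $K$ is a power of $n$, it fails in part of the region \eqref{eq:cond}; see Remark \ref{rmk:fail}.
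\end{rmk}

The next theorem shows that \eqref{eq:cond} cannot be weakened. Its two parts cover all cases with $\min\{\Lambda_\theta,mp\}\le(1-2\eta)\log n$.

\begin{thm}[Sharpness]\label{thm:conv}
Suppose that $K=o(n/\log n)$.\\
(a) If $mp\ge(1-\eta)\log n$ and $\Lambda_\theta\le(1-2\eta)\log n$, then with probability $1-o(1)$ there is no $\bm V^0\in\F$ for which $\epsilon(\bm V^t)\to0$, and $\bm V^*$ is not a solution of \eqref{eq:joint}.\\
(b) If $mp\le(1-\eta)\log n$ and the $\bm R_i^*$ are independent Haar elements, then every estimator $\widehat{\bm V}(\bm A)\in\mathcal E$ has $\epsilon_\G(\widehat{\bm V})>1/2$ with probability $1-o(1)$.
\end{thm}

\begin{thm}[Initialization]\label{thm:init}
Suppose that $mp\ge\log n$ and $\sigma^2:=n(p+q)/(mp)^2\to0$. With probability $1-O(\sigma)$, Algorithm \ref{alg:init} returns $\bm V^0\in\F$ with $\epsilon(\bm V^0)^2\le C\sigma m$.
\end{thm}

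By Lemma \ref{lem:exp}, $\sigma^2=\Theta(K/\Lambda_\theta)$. So under \eqref{eq:cond}, the two algorithms together recover the truth whenever $K=o(\Lambda_\theta)$. In the setting of \cite{CCS}, the results read as follows.

\begin{cor}\label{cor:log}
Fix $\alpha,\beta>0$ and $K$, let $p=\alpha\log n/n$ and $q=\beta\log n/n$, and put
\[
I(\alpha,\beta)=\sup_{t\ge0}\big\{\alpha(1-e^{-t})-\beta(\psi(t)-1)\big\}.
\]
(a) Let $\theta=0$ and $I(\alpha,\beta)>K$. For any fixed $c>0$, Algorithms \ref{alg:init} and \ref{alg:gpm} return the true communities and error at most $n^{-c}$ in total time $O(n\log^2n/\log\log n)$, with probability $1-O(1/\sqrt{\log n})$.\\
(b) Let $\theta=0$ and $I(\alpha,\beta)<K\le\alpha$. With probability $1-o(1)$, GPM converges to the truth from no initial point.\\
(c) If $\alpha>K$, there is an offset $\theta<1$, not depending on $\beta$, for which the conclusion of (a) holds. If $\alpha<K$, recovery is impossible in the sense of Theorem \ref{thm:conv}(b).
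\end{cor}

\subsection{Proof of Theorem \ref{thm:main}}
We first prove that the iteration contracts in the metric $\epsilon$, and then check the rounding step.

\subsubsection*{Contraction under the metric $\epsilon$}
We use three statements proved in the Appendix. The first replaces the nodewise separation of \cite{CCS}. Since labelings are balanced, nodes can only move along cycles of communities, and it suffices that the margins have a positive average along each cycle.

\begin{prop}[Quadratic growth]\label{prop:growth}
Under \eqref{eq:cond} there is a constant $\chi>0$ such that, with probability $1-n^{-\Omega(1)}$,
\[
\Phi(\bm V^*,\bm V^*)-\Phi(\bm V',\bm V^*)\ge\frac{\chi L}{2d}\nm{\bm V'-\bm V^*}_F^2\qquad\text{for all }\bm V'\in\F .
\]
\end{prop}

The second concerns the noise. Put $\bar{\bm B}=(p-q)\bm H^*\bm H^{*\top}+q\mathbf 1_{n\times n}$ and
\[
\bm W_A=\bm A-p\bm V^*\bm V^{*\top},\qquad\bm W_B=(\bm B-\bar{\bm B})\otimes\bm I_d .
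\]
For large $K$, the operator norms of these matrices can be much larger than $L$. However, the iteration applies them only to special directions. Let $\mathcal D_l$ be the set of $\bm U\in\R^{nd\times d}$ such that $\nm{\bm U_i}\le2$ for $i\in\I_l$ and $\bm U_i\in\OO(d)\cup\{\bm0\}$ for $i\notin\I_l$. For $\bm V\in\F$, the $l$-th block columns of $\bm V-\bm V^*$ and of $(\bm H-\bm H^*)\otimes\bm I_d$ belong to $\mathcal D_l$. Write $\omega(s)=\log(em/s)$.

\begin{prop}[Restricted noise bound]\label{prop:noise}
Assume \eqref{eq:cond} and let $\bm W\in\{\bm W_A,\bm W_B\}$. With probability $1-O(1/n)$, the principal submatrix of $\bm W$ on each community has operator norm at most $C\sqrt L$, and
\[
|\ip{\bm U,\bm W\bm Y}|\le\frac{CL}{\sqrt{\omega(s)}}\big(\nm{\bm U}_F^2+\nm{\bm Y}_F^2\big)
\]
for all $l\in[K]$, $s\in[m]$ and $\bm U,\bm Y\in\mathcal D_l$ with $\nm{\bm Y}_F^2\le s$.
\end{prop}

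The third statement is deterministic. Let $\mathcal Y$ be the set of $\bm Y\in\R^{nd\times d}$ with exactly $m$ nonzero blocks, all in $\OO(d)$, and let $\bm P^*=\bm V^*\bm V^{*\top}/m$. Part (a) is a columnwise form of \cite[Proposition 8]{CCS}. Part (b) is needed only for the initializer.

\begin{lem}\label{lem:col}
Let $\bm Y\in\mathcal Y$.\\
(a) If $\bm Q=\bm I_d$ minimizes $\nm{\bm Y-\bm V^*_{\times l}\bm Q}_F$ over $\OO(d)$, then $\nm{\bm V^{*\top}(\bm Y-\bm V^*_{\times l})}_F\le\nm{\bm Y-\bm V^*_{\times l}}_F^2$.\\
(b) $\min_{l\in[K],\,\bm Q\in\OO(d)}\nm{\bm Y-\bm V^*_{\times l}\bm Q}_F^2\le2\nm{\bm Y-\bm P^*\bm Y}_F^2$.
\end{lem}

We work on the events of the two propositions. Let $\bm V\in\F$ have error $\varepsilon=\epsilon(\bm V)\le\sqrt m/\rho$, and let $\bm V'$ maximize $\Phi(\,\cdot\,,\bm V)$ over $\F$. By \eqref{eq:inv} we may assume that $\bm\Delta=\bm V-\bm V^*$ has Frobenius norm $\varepsilon$. Put $\bm\Delta'=\bm V'-\bm V^*$. Adding $\Phi(\bm V',\bm V)-\Phi(\bm V^*,\bm V)\ge0$ to the inequality of Proposition \ref{prop:growth} gives
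\begin{equation}\label{eq:basic}
\frac{\chi L}{2d}\nm{\bm\Delta'}_F^2\le\frac1d\ip{\bm\Delta',\bm A\bm\Delta}-\theta\ip{\bm H'-\bm H^*,\bm B(\bm H-\bm H^*)}.
\end{equation}

Consider first the contributions of $p\bm V^*\bm V^{*\top}$ and $\bar{\bm B}$. Lemma \ref{lem:col}(a), summed over the block columns, gives $\nm{\bm V^{*\top}\bm\Delta}_F\le\varepsilon^2$. If $\bm V$ misplaces $k$ nodes, then $\nm{\bm H^{*\top}(\bm H-\bm H^*)}_F\le2k\le\varepsilon^2$. Also $\mathbf 1_{n\times n}(\bm H-\bm H^*)=\bm0$, $\theta|p-q|\le Cp$ and $\nm{\bm V^*}=\nm{\bm H^*}=\sqrt m$. Hence these contributions total at most
\begin{equation}\label{eq:mean}
Cp\sqrt m\,\varepsilon^2\nm{\bm\Delta'}_F=CL\,\frac{\varepsilon}{\sqrt m}\,\varepsilon\nm{\bm\Delta'}_F .
\end{equation}

Let $s=\max\{1,\lceil\varepsilon^2\rceil\}$, so that $\varepsilon/\sqrt m\le\sqrt{s/m}\le\omega(s)^{-1/2}$. We bound the contributions of $\bm W_A$ and $\bm W_B$ by applying Proposition \ref{prop:noise} to each block column and summing. Here we use $\nm{(\bm H-\bm H^*)\otimes\bm I_d}_F\le\nm{\bm\Delta}_F$, and likewise for $\bm H'$. Then \eqref{eq:basic} becomes
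\[
\nm{\bm\Delta'}_F^2\le\frac{C_1}{\sqrt{\omega(s)}}\big(\nm{\bm\Delta'}_F^2+\varepsilon^2\big)
\]
for a constant $C_1\ge1$ that does not depend on $\rho$. Since $m\ge L\ge\log n$, we have $s\le2m/\rho^2$ and $\omega(s)\ge\log\rho^2$ for large $n$. Choose $\rho$ with $\log\rho^2\ge64C_1^2$. Then
\begin{equation}\label{eq:contract}
\epsilon(\bm V')^2\le\nm{\bm\Delta'}_F^2\le\frac{2C_1}{\sqrt{\omega(s)}}\,\varepsilon^2\le\frac{\varepsilon^2}4 .
\end{equation}
By induction, the error at least halves in every step.

If $\varepsilon\le1$, then \eqref{eq:contract} gives $\bm H=\bm H'=\bm H^*$. In that case only the principal submatrices of $\bm W_A$ on the communities enter \eqref{eq:basic}. Together with \eqref{eq:mean} and $m\ge L$, this yields
\begin{equation}\label{eq:fast}
\epsilon(\bm V')\le C\varepsilon/\sqrt L .
\end{equation}

Now let $t\ge\sqrt{\log n}$, so that $\epsilon(\bm V^t)^2\le4^{-\sqrt{\log n}}\,m$. If $\epsilon(\bm V^t)>1$, then $\omega(s)\ge\sqrt{\log n}$ in \eqref{eq:contract}. Otherwise \eqref{eq:fast} applies. In both cases the step multiplies the squared error by at most $C(\log n)^{-1/4}$. Thus the error is at most $\tau$ after $O(\log(n/\tau)/\log\log n)$ steps. This two-phase count follows the analysis of the ordinary block model in \cite{WLZS}.

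\subsubsection*{Tightness of rounding}
Let $\G=\SO(d)$, and let $\nm{\bm V^T-\bm V^*\bm Q}_F\le\tau\le1$ before rounding, with $\bm Q\in\mathcal P_K(\OO(d))$. The two matrices have the same labeling. Orthogonal matrices with opposite determinants are at distance at least $2$, so corresponding blocks have equal determinants. Hence all nonzero blocks in a block column of $\bm V^T$ have the determinant of the nonzero block in that block column of $\bm Q$. The rounding therefore replaces $\bm V^T$ by $\bm V^T\bm J$, where $\bm J$ is a diagonal sign matrix with $\bm Q\bm J\in\mathcal P_K(\SO(d))$. So $\epsilon_\G(\bm V^T\bm J)\le\tau$, and Theorem \ref{thm:main} is proved. \qed

\section{Randomized spectral initialization}\label{sec:init}
The initializer of \cite{CCS} begins by clustering the unlabeled graph, which carries no information when $p=q$. We keep its idea of random pivots, but read the communities from the leading eigenspace of $\bm A$, as in \cite{FKZspec}. Let $\Pi_\F$ and $\Pi_{\mathcal Y}$ be nearest-point maps in the Frobenius norm. The map $\Pi_{\mathcal Y}$ keeps the $m$ blocks of largest nuclear norm and replaces them by their orthogonal polar factors.

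\begin{algorithm}[H]
\caption{Randomized spectral initialization}\label{alg:init}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bm A$
\State compute the projector $\bm P$ onto the top $Kd$ eigenvectors of $\bm A$, to operator-norm accuracy $n^{-2}$
\State draw $\lceil4K\log n\rceil$ independent uniform pivots $i$, and form the candidates $\bm Y=\Pi_{\mathcal Y}(m\bm P_{\times i})$
\State scan the candidates in increasing order of the residual $\nm{\bm Y-\bm P\bm Y}_F$; keep one if its support meets each previously kept support in at most $m/2$ nodes; stop when $K$ are kept
\State apply $\bm Y\leftarrow\Pi_{\mathcal Y}(\bm A\bm Y)$ to each kept candidate $\lceil\log_2K\rceil$ times
\State \textbf{Return:} $\bm V^0=\Pi_\F([\bm Y^{(1)},\dots,\bm Y^{(K)}])$, where the $\bm Y^{(l)}$ are the results of line 5
\end{algorithmic}
\end{algorithm}

The algorithm reports failure if fewer than $K$ candidates are kept. Line 4 gives squared error $o(m)$ for each community. Theorem \ref{thm:main} needs a bound of this order on the sum over all communities, which line 5 provides.

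Line 2 can be carried out by orthogonal iteration from a Gaussian start \cite[Section 8.2]{GVL}. By Lemma \ref{lem:spec}, the top $Kd$ eigenvalues of $\bm A$ are $(1+O(\sigma))L$ and the others are $O(\sigma L)$ in modulus. The tangent of the initial subspace angle is $n^{O(1)}$ with probability $1-O(1/n)$, and each iteration multiplies it by $O(\sigma)$. So $O(\log n/\log(1/\sigma))$ iterations suffice, and the algorithm runs in polynomial time. In the setting of Corollary \ref{cor:log}, $\sigma=\Theta(1/\sqrt{\log n})$ and there are $O(n\log n)$ edges with probability $1-O(1/n)$. Line 2 then costs $O(n\log^2n/\log\log n)$. The other lines cost $O(n\log n)$, using linear-time selection and storing $\bm P$ in factored form.

\section{Evaluation of the threshold}\label{sec:eval}
The following proposition compares our region with the earlier ones and quantifies the effect of the offset.

\begin{prop}\label{prop:compare}
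(a) Let $z=\sqrt{2\nu K\beta}>0$. If $z<\alpha$ and $\alpha-z\log(e\alpha/z)\ge K$, then $I(\alpha,\beta)>K$.\\
(b) If $p=o(q)$, then $\Lambda_0=(1+o(1))\,mp^2/(2\nu q)$.\\
(c) For each $\zeta\in(0,1)$ there is $\theta<1$, depending only on $\zeta$ and $\G$, with $\Lambda_\theta\ge(1-\zeta)mp$ for all $p,q$.
\end{prop}

The function $\alpha-z\log(e\alpha/z)$ decreases in $z\in(0,\alpha)$. Condition \eqref{eq:old} corresponds to putting $1$ in place of $\nu$. So does the SDP condition of \cite{FKZ} for $d>2$, while for $\SO(2)$ it corresponds to $\nu=1/2$. Part (a) allows equality, and $I>K$ is an open condition. Our region therefore strictly contains all of these regions.

For example, take $\G=\SO(3)$, $K=2$ and $\beta=25$. Condition \eqref{eq:old} requires $\alpha>17.7$. Taking $t=1$ in Lemma \ref{lem:psi} gives $I(6.4,25)\ge6.4(1-e^{-1})-25(e-2)/9>2$, so $\alpha=6.4$ suffices for the same iteration. With a suitable offset, every $\alpha>2$ suffices. In denser graphs with $p=o(q)$, part (b) puts the threshold of the original GPM at $mp^2=2\nu q\log n$.

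\begin{proof}[Proof of Corollary \ref{cor:log}]
Here $\Lambda_0=I(\alpha,\beta)\log n/K$ and $mp=\alpha\log n/K$. Part (a) follows from Theorems \ref{thm:main} and \ref{thm:init} and the costs in Sections \ref{sec:method} and \ref{sec:init}. Part (b) is Theorem \ref{thm:conv}(a). For (c), apply Proposition \ref{prop:compare}(c) with $(1-\zeta)\alpha>K$ and argue as for (a). The last claim is Theorem \ref{thm:conv}(b).
\end{proof}

\section{Discussions and Conclusion}\label{sec:conc}
We have located the convergence threshold of GPM at all edge densities and for all $K=o(n/\log n)$. Below the threshold, even an exact solver for \eqref{eq:joint} fails to recover the truth. The gap between the original GPM and the information-theoretic limit is thus caused by its objective, and for $q=O(p)$ the offset removes it.

Like the theorem it improves, Theorem \ref{thm:main} is local. We supply an initial point only when $K=o(\Lambda_\theta)$, which is the range in which our bound on $\nm{\bm W_A}$ is $o(L)$. We have not treated convergence from a random point of $\F$, the critical window $\Lambda_\theta=(1+o(1))\log n$, or noise on the measurements inside communities.

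\newpage
\begin{appendices}
\section{Proofs}

\subsection{Auxiliary results}
We use three published results.

\medskip\noindent\textbf{Fact 1} (\cite{BvH}, Corollary 3.12 and Remark 3.13). Let $\bm X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$. Suppose that the variances in each row sum to at most $w$. Then $\Pr(\nm{\bm X}\ge C\sqrt w+x)\le Ne^{-x^2/C}$ for $x\ge 0$ and an absolute constant $C$.

\medskip\noindent\textbf{Fact 2} (\cite{KR}, Theorem 1.1). Let $Z=\sup_f\sum_af_a(X_a)$, where the $X_a$ are independent and $f$ ranges over a countable class. Suppose that $\E f_a(X_a)=0$, $|f_a|\le b$ and $\sum_a\E f_a(X_a)^2\le w$ for every $f$. Then $\Pr(Z\ge\E Z+y)\le\exp(-y^2/(2w+4b\E Z+3by))$ for $y>0$. In particular, with probability at least $1-e^{-x}$,
\[
Z\le2\E Z+\sqrt{2wx}+4bx .
\]
Our classes consist of linear functions indexed by compact sets, so countability is no restriction.

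\medskip\noindent\textbf{Fact 3} (G\"artner--Ellis; \cite{DZ}, Theorem 2.3.6). Suppose that $\frac1{\log n}\log\E e^{uX_n\log n}\to\lambda(u)$ for all $u\in\R$, with $\lambda$ finite and differentiable. Then for all $u\in\R$ and $\delta>0$,
\[
\Pr(|X_n-\lambda'(u)|<\delta)\ge n^{-(u\lambda'(u)-\lambda(u))-o(1)} .
\]

Both $\bm W=\bm W_A$ and $\bm W=\bm W_B$ are symmetric with diagonal blocks $(1-p)\bm I_d$. Their blocks above the diagonal are independent and centered, and have operator norm at most $1$. Moreover, $\E\nm{\bm W_{ij}}^2$ is at most $p$ inside a community and at most $q$ across communities.

\begin{lem}\label{lem:spec}
Suppose that $L\ge\log n$. With probability $1-O(n^{-2})$, we have $\nm{\bm W}\le C\sqrt{n(p+q)}$, and the principal submatrix of $\bm W$ on each community has norm at most $C\sqrt L$.
\end{lem}
\begin{proof}
For each of the $d^2$ positions within a block, collect the corresponding entries of the blocks $\bm W_{ij}$, $i<j$, into a triangular scalar matrix. Its entries are independent. Apply Fact 1 to its symmetric dilation, with $x=C\sqrt{\log n}$ and $w=n(p+q)$. For a principal submatrix take $w=L$. The triangle inequality and a union bound finish the proof.
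\end{proof}

Put $h=p/(p+q)$ and $\Gamma=Lh=mp^2/(p+q)$. Note that $mqh^2\le\Gamma$.

\begin{lem}\label{lem:exp}
We have $\Lambda_\theta=\Theta(\Gamma)$. For every $\zeta>0$ there is a constant $u_0$ such that some $t\in[0,u_0h]$ satisfies $g(t)\ge(1-\zeta)\Lambda_\theta$.
\end{lem}
\begin{proof}
For $t\le1$, Lemma \ref{lem:psi} gives $g(t)\ge(1-\theta)Lt/2-mqt^2$. Taking $t=(1-\theta)h/4$ yields $\Lambda_\theta\ge(1-\theta)^2\Gamma/16$.

Suppose that $\theta=0$ and $q\ge p$. Then $g(t)\le Lt-\nu mqt^2/2$. Hence $\Lambda_0\le mp^2/(2\nu q)\le\Gamma/\nu$, and $g(t)<0$ for $t>2p/(\nu q)$. We may take $u_0=4/\nu$.

In all other cases $q=O(p)$, so $h$ is bounded below and $\Lambda_\theta\le m(p+q)=O(\Gamma)$. For $t\ge t_0$,
\[
g(t)-g(t_0)\le Le^{-(1-\theta)t_0}+mq\,\E\big[e^{t_0(\xi-\theta)}\mathbf 1\{\xi<\theta\}\big].
\]
By dominated convergence, this is at most $\zeta\Lambda_\theta$ for a large constant $t_0$.
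\end{proof}

In particular, \eqref{eq:cond} implies
\begin{equation}\label{eq:scales}
L\ge\log n\qquad\text{and}\qquad m(p+q)\log n\le CL^2 .
\end{equation}

\subsection{Proof of Proposition \ref{prop:growth}}
Let $D_i$ be one plus the number of neighbors of $i$ in its own community. Then $(\bm A\bm V^*)_{i\kappa^*(i)}=D_i\bm I_d$. For $l\ne\kappa^*(i)$, put
\[
\bm S_{il}=\sum_{j\in\I_l}\bm A_{ij},\qquad M_{il}=\frac1d\nm{\bm S_{il}}_*-\theta(\bm B\bm H^*)_{il}.
\]
Since $D_i$ stochastically dominates $\mathrm{Binom}(m,p)$, we have
\begin{equation}\label{eq:Dmgf}
\E e^{-uD_i}\le\exp\big(-L(1-e^{-u})\big)\qquad(u\ge0).
\end{equation}
Choose a large constant $u$ and then a small $\chi$ so that $(1-e^{-u}-u\chi)(1+\eta)>1$. Markov's inequality and a union bound show that, with probability $1-n^{-\Omega(1)}$,
\begin{equation}\label{eq:mindeg}
D_i\ge\chi L\qquad\text{for all }i .
\end{equation}

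Call $(i_1,\dots,i_r)$ a \textit{cycle} if $r\ge2$ and the labels $l_a=\kappa^*(i_a)$ are distinct, and set $l_{r+1}=l_1$. We claim that, after decreasing $\chi$, with probability $1-n^{-\Omega(1)}$ every cycle satisfies
\begin{equation}\label{eq:cycle}
\sum_{a=1}^r\big[(1-\theta)D_{i_a}-M_{i_al_{a+1}}\big]\ge r\chi L .
\end{equation}

Fix $\zeta>0$ with $(1-4\zeta)(1+\eta)>1$, and take $t\le u_0h$ from Lemma \ref{lem:exp}. For a constant $\delta\in(0,1)$, let $\mathcal N$ be a finite $\frac{\delta}{1+\delta}$-net of $\OO(d)$ in operator norm. Then $\nm{\bm S}_*\le(1+\delta)\max_{\bm Q\in\mathcal N}\ip{\bm Q,\bm S}$ for every $\bm S$. By Lemma \ref{lem:psi},
\[
\E e^{tM_{il}}\le|\mathcal N|\exp\Big(mq\big(e^{-\theta t}\psi((1+\delta)t)-1\big)\Big).
\]
The same lemma gives $mq\,(\psi((1+\delta)t)-\psi(t))\le2\delta mqt^2e^{2t}\le C\delta\Gamma$, which is at most $\zeta\Lambda_\theta$ for small $\delta$. Combining this with \eqref{eq:Dmgf}, we get
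\[
\E e^{-t(1-\theta)D_i}\cdot\E e^{tM_{il}}\le|\mathcal N|e^{-g(t)+\zeta\Lambda_\theta}\le|\mathcal N|e^{-(1-2\zeta)\Lambda_\theta}.
\]

For $r\ge3$, the $2r$ variables in \eqref{eq:cycle} depend on disjoint sets of pairs, so they are independent. For $r=2$, the only shared pair is $\{i_1,i_2\}$. Resampling it in one of the two scores restores independence and changes the sum by at most $3$. Choose $\chi$ so small that $t\chi L\le u_0\chi\Gamma\le\zeta\Lambda_\theta$. By Markov's inequality, a given cycle violates \eqref{eq:cycle} with probability at most
\[
e^{3t}\big(|\mathcal N|e^{-(1-3\zeta)\Lambda_\theta}\big)^r\le e^{-r(1-4\zeta)\Lambda_\theta}.
\]
There are at most $n^r$ cycles of length $r$, whatever the value of $K$. Since $\sum_{r\ge2}(ne^{-(1-4\zeta)\Lambda_\theta})^r=n^{-\Omega(1)}$, the claim follows.

Now let $\bm V'\in\F$ encode $\kappa'$ and $(\bm R'_i)$, and split $\Phi(\bm V^*,\bm V^*)-\Phi(\bm V',\bm V^*)$ by nodes. A node with $\kappa'(i)=\kappa^*(i)$ contributes
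\[
\frac{D_i}d\big(d-\tr(\bm R_i')\big)=\frac{D_i}{2d}\nm{\bm R_i'-\bm I_d}_F^2,
\]
to which we apply \eqref{eq:mindeg}. A misplaced node contributes at least $(1-\theta)D_i-M_{i\kappa'(i)}$. Draw an arc from $\kappa^*(i)$ to $\kappa'(i)$ for each misplaced node. Both labelings are balanced, so in-degrees equal out-degrees, and the arcs decompose into simple directed cycles. By \eqref{eq:cycle}, the misplaced nodes contribute at least $\chi L$ each on average. Each of them adds $2d$ to $\nm{\bm V'-\bm V^*}_F^2$, which proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:noise}}
The first assertion is contained in Lemma \ref{lem:spec}. For the second, we treat large and small blocks separately, in the spirit of \cite{FKS}. The large blocks are grouped by size, as in \cite{CRT}.

For $r\in[m]$, let $\mathcal U_r$ be the set of $\bm U\in\R^{nd\times d}$ with at most $r$ nonzero blocks, each of operator norm at most $1$. Write $\omega=\omega(r)$, so that $1\le\omega\le2\log n$ and $r/m=e^{1-\omega}$. For each support of size $r$, take a $1/4$-net of size at most $9^{rd^2}$ in the norm $\max_i\nm{\bm U_i}$. The union $\mathcal N_r\subset\mathcal U_r$ of these nets has at most $n^{2r}$ elements. The supremum of any seminorm over $\mathcal U_r$ is at most $4/3$ times its maximum over $\mathcal N_r$.

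In Steps 1 and 2, the diagonal blocks of $\bm W$ contribute at most $dr\le CLr/\omega$. We therefore set them to zero in those steps.

\medskip\noindent\textit{Step 1: two sparse arguments.} We show that, with probability $1-O(1/n)$,
\begin{equation}\label{eq:ss}
|\ip{\bm U,\bm W\bm U'}|\le CLr/\omega\qquad\text{for all }r\in[m]\text{ and }\bm U,\bm U'\in\mathcal U_r .
\end{equation}
For fixed $\bm U,\bm U'$, the quantity $\ip{\bm U,\bm W\bm U'}/(2d)$ is a sum of at most $r^2$ independent centered variables, one for each unordered pair. Each is bounded by $1$ and has variance at most $p+q$. Its log-moment generating function at $\pm t$ is therefore at most $(p+q)t^2e^t$. So with probability at least $1-2n^{-6r}$,
\[
\frac{|\ip{\bm U,\bm W\bm U'}|}{2d}\le r^2(p+q)te^t+\frac{6r\log n}t .
\]
Take $t=\omega\log n/(2L)\le\omega/2$. By \eqref{eq:scales}, the first term is at most $CLr\,e^{1-\omega}\omega e^{\omega/2}\le CLr/\omega$. The second equals $12Lr/\omega$. A union bound over $r$ and $\mathcal N_r\times\mathcal N_r$ proves \eqref{eq:ss}.

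\medskip\noindent\textit{Step 2: a sparse and a flat argument.} Let $\mathcal Z_{l,r}$ be the set of $\bm G\in\R^{nd\times d}$ supported in $\I_l$ with $\nm{\bm G}_F^2\le r$ and $\max_j\nm{\bm G_j}_F\le\omega^{-1/2}$. We show that, with probability $1-O(1/n)$,
\begin{equation}\label{eq:sf}
|\ip{\bm U,\bm W\bm G}|\le CLr/\sqrt\omega\qquad\text{for all }l,\ r,\ \bm U\in\mathcal U_r\text{ and }\bm G\in\mathcal Z_{l,r}.
\end{equation}
Fix $l,r,\bm U$ and put $Z=\sup_{\bm G\in\mathcal Z_{l,r}}\ip{\bm U,\bm W\bm G}$. By the Cauchy--Schwarz inequality and independence,
\[
\E Z\le\sqrt r\Big(\sum_{j\in\I_l}\E\nm{(\bm W\bm U)_j}_F^2\Big)^{1/2}\le r\sqrt{dm(p+q)} .
\]
The summand of the pair $\{i,j\}$ has modulus at most $\nm{\bm W_{ij}}(\nm{\bm U_i}_F\nm{\bm G_j}_F+\nm{\bm U_j}_F\nm{\bm G_i}_F)$. Thus Fact 2 applies with $b=2\sqrt{d/\omega}$ and $w=2d(p+q)r^2$. Take $x=5r\log n$. By \eqref{eq:scales}, with probability at least $1-n^{-5r}$,
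\[
Z\le CLr\Big(\frac1{\sqrt{\log n}}+\sqrt{\frac rm}+\frac1{\sqrt\omega}\Big)\le\frac{CLr}{\sqrt\omega}.
\]
As $Z$ is a seminorm in $\bm U$, a union bound over $l$, $r$ and $\mathcal N_r$ proves \eqref{eq:sf}.

\medskip\noindent\textit{Step 3: a sparse and a general argument.} The rest of the proof is deterministic. We claim that
\begin{equation}\label{eq:sg}
|\ip{\bm U,\bm W\bm Y}|\le CL\big(r+\nm{\bm Y}_F^2\big)/\sqrt\omega\qquad\text{for all }\bm U\in\mathcal U_r\text{ and }\bm Y\in\mathcal D_l .
\end{equation}
Call a block of $\bm Y$ large if its Frobenius norm exceeds $\omega^{-1/2}$. Every nonzero block outside $\I_l$ is large. The Frobenius norms of the large blocks sum to at most $\sqrt\omega\nm{\bm Y}_F^2$. Sort these blocks by decreasing norm, and cut the list into consecutive groups of $r$, the last of which may be smaller. The largest norm in the first group is at most $2\sqrt d$. In each later group it is at most the average norm in the preceding group. So the group maxima sum to at most $2\sqrt d+\sqrt\omega\nm{\bm Y}_F^2/r$. Each group divided by its maximum lies in $\mathcal U_r$. By \eqref{eq:ss}, the large blocks contribute at most $CL(r+\sqrt\omega\nm{\bm Y}_F^2)/\omega$.

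Every other block has squared norm at most $1\le r$. Pack these blocks greedily into groups of total squared norm at most $r$. Two consecutive groups have total above $r$, so there are at most $1+2\nm{\bm Y}_F^2/r$ groups. Each lies in $\mathcal Z_{l,r}$, and \eqref{eq:sf} completes the proof of \eqref{eq:sg}.

\medskip\noindent\textit{Step 4: two general arguments.} Let $\bm U,\bm Y\in\mathcal D_l$ with $\nm{\bm Y}_F^2\le s$, and put $r=\max\{1,\lceil\nm{\bm Y}_F^2\rceil\}$. Then $r\le s$, so $\omega=\omega(r)\ge\omega(s)$. Splitting each argument into its parts inside and outside $\I_l$, write
\[
\ip{\bm U,\bm W\bm Y}=\ip{\bm U^{\rm out},\bm W\bm Y}+\ip{\bm Y^{\rm out},\bm W\bm U^{\rm in}}+\ip{\bm U^{\rm in},\bm W\bm Y^{\rm in}}.
\]
The matrix $\bm U^{\rm out}$ has $k\le\nm{\bm U}_F^2$ nonzero blocks, so it is a sum of $\lceil k/r\rceil$ elements of $\mathcal U_r$. By \eqref{eq:sg}, the first term has modulus at most $CLr\lceil k/r\rceil/\sqrt\omega$, and
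\[
r\lceil k/r\rceil\le k+r-1\le\nm{\bm U}_F^2+\nm{\bm Y}_F^2 .
\]
The second term vanishes unless $\bm Y^{\rm out}\ne\bm0$. In that case $\bm Y^{\rm out}\in\mathcal U_r$ and $r\le2\nm{\bm Y}_F^2$, so \eqref{eq:sg} gives the required bound. The third term has modulus at most $C\sqrt L\nm{\bm U}_F\nm{\bm Y}_F$, and $\sqrt L\le CL/\sqrt\omega$. \qed

\subsection{Proof of Lemma \ref{lem:col}}
Put $\bm Z_k=(\bm V^*_{\times k})^\top\bm Y/m$. The norm $\nm{\bm Z_k}$ is at most the fraction of the support of $\bm Y$ that lies in $\I_k$. Hence $\sum_k\nm{\bm Z_k}\le1$. Also,
\[
\nm{\bm Y-\bm V^*_{\times k}\bm Q}_F^2=2m\big(d-\ip{\bm Q,\bm Z_k}\big)\qquad(\bm Q\in\OO(d)).
\]

(a) Let $\varepsilon=\nm{\bm Y-\bm V^*_{\times l}}_F$. The hypothesis says that $\tr(\bm Z_l)=\nm{\bm Z_l}_*$. So $\bm Z_l$ is symmetric and $\bm0\preceq\bm Z_l\preceq\bm I_d$. Therefore $m\nm{\bm I_d-\bm Z_l}_F\le m\,\tr(\bm I_d-\bm Z_l)=\varepsilon^2/2$. If $\bm Y$ has $j$ nonzero blocks outside $\I_l$, then $\varepsilon^2\ge2dj$, and $m\sum_{k\ne l}\nm{\bm Z_k}_F\le j\sqrt d\le\varepsilon^2/2$. Adding the two bounds proves (a).

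(b) We have $\nm{\bm P^*\bm Y}_F^2=m\sum_k\nm{\bm Z_k}_F^2\le m\sum_k\nm{\bm Z_k}\nm{\bm Z_k}_*\le m\max_k\nm{\bm Z_k}_*$. The minimum in (b) equals $2m(d-\max_k\nm{\bm Z_k}_*)$. It is therefore at most $2(\nm{\bm Y}_F^2-\nm{\bm P^*\bm Y}_F^2)=2\nm{\bm Y-\bm P^*\bm Y}_F^2$. \qed

\subsection{Proof of Theorem \ref{thm:conv}}
\begin{proof}[Proof of part (a)]
We find two nodes whose exchange increases the objective. The use of a small test set to obtain independence follows \cite{ABH}. It suffices to prove the claim along a further subsequence of any given subsequence, so we may assume that the limits below exist.

Choose $w=\lceil m/\log n\rceil=o(m)$ nodes in each community, and let $\mathcal T$ be the set of all chosen nodes. For $i\in\mathcal T$ and $l\ne\kappa^*(i)$, put
\[
D_i^\circ=\sum_{j\in\I_{\kappa^*(i)}\setminus\mathcal T}B_{ij},\qquad M_{il}^\circ=\sum_{j\in\I_l\setminus\mathcal T}\Big(\frac{\tr(\bm A_{ij})}d-\theta B_{ij}\Big).
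\]
All these variables are independent.

\medskip\noindent\textit{Step 1: tail estimates.} We apply Fact 3 to $(1-\theta)D_i^\circ/b_n$ and $M_{il}^\circ/b_n$ for a suitable scale $b_n$, and call the two limits $\lambda_1$ and $\lambda_2$.

If $m(p+q)/\log n$ is bounded, take $b_n=\log n$. Let $L/\log n\to a\ge1-\eta$ and $mq/\log n\to b$. Since $m/\log n\to\infty$, we have $p,q\to0$, and
\[
\lambda_1(u)=a\big(e^{(1-\theta)u}-1\big),\qquad\lambda_2(u)=b\big(e^{-\theta u}\psi(u)-1\big).
\]
If $m(p+q)/\log n\to\infty$, take $b_n=\sqrt{m(p+q)\log n}$. Lemma \ref{lem:exp} gives $m(p+q)h^2=\Gamma=O(\log n)$. Hence $h\to0$, which forces $\theta=0$. Also $L/b_n=\sqrt{\Gamma/\log n}$ has a finite limit $a\ge0$. Since $\log n/b_n\to0$, a Taylor expansion gives
\[
\lambda_1(u)=au,\qquad\lambda_2(u)=\nu u^2/2 .
\]

In both cases, for $u\ge0$,
\[
\bar g(u):=-\lambda_1(-u)-\lambda_2(u)=\lim\frac{g(u\log n/b_n)}{\log n}\le1-2\eta .
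\]
In the first case this forces $b>0$, since otherwise $\sup\bar g=a\ge1-\eta$. As $\Pr(\xi>\theta)>0$, in both cases $\bar g$ is strictly concave, $\bar g'(0)\ge0$, and $\bar g(u)\to-\infty$ as $u\to\infty$. So $\bar g'(u_*)=0$ for some $u_*\ge0$.

Take $u$ slightly larger than $u_*$. Then $\lambda_2'(u)-\lambda_1'(-u)=-\bar g'(u)>0$. The exponents $J_1=-u\lambda_1'(-u)-\lambda_1(-u)$ and $J_2=u\lambda_2'(u)-\lambda_2(u)$ satisfy $J_1+J_2=\bar g(u)-u\bar g'(u)<1$. Choose constants $x,y$ with $\lambda_1'(-u)<x<y<\lambda_2'(u)$. By Fact 3, the events
\[
E_i=\{(1-\theta)D_i^\circ\le xb_n\},\qquad F_{il}=\{M_{il}^\circ\ge yb_n\}
\]
have probabilities $\pi_1\ge n^{-J_1-o(1)}$ and $\pi_2\ge n^{-J_2-o(1)}$. Since $Kw\ge n/\log n$, we obtain $\mu:=Kw\pi_1\pi_2\to\infty$.

\medskip\noindent\textit{Step 2: a profitable exchange.} Let $N$ count the pairs $\{i,j\}\subset\mathcal T$ from different communities for which $E_i$, $E_j$, $F_{i\kappa^*(j)}$ and $F_{j\kappa^*(i)}$ all occur. Then $\mu^2/4\le\E N\le\mu^2$. Disjoint pairs are counted independently. Two pairs sharing one node are both counted with probability at most $(\pi_1\pi_2)^3$. Hence $\mathrm{Var}(N)\le\mu^2+\mu^3=o((\E N)^2)$, and $N>0$ with probability $1-o(1)$.

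Select the first such pair $\{i,j\}$. The selection is independent of all blocks of $\bm A$ with both indices in $\mathcal T$. Those blocks add to $D_i^\circ$ a nonnegative amount of mean at most $1+wp$. Extending the sum $M^\circ_{i\kappa^*(j)}$ to the whole community adds an amount of mean $-\theta wq$ and variance at most $4wq$. Both amounts are $o(b_n)$ in probability, and the same holds for $j$.

Let $\widetilde{\bm V}\in\mathcal E$ exchange the labels of $i$ and $j$ and keep all group elements equal to $\bm I_d$. With probability $1-o(1)$,
\begin{equation}\label{eq:swap}
\Phi(\widetilde{\bm V},\bm V^*)-\Phi(\bm V^*,\bm V^*)\ge(y-x)b_n\to\infty .
\end{equation}
Only two block rows change, so $\Phi(\widetilde{\bm V},\widetilde{\bm V})-\Phi(\bm V^*,\bm V^*)$ is twice the left side plus $O(1)$. Thus $\bm V^*$ does not solve \eqref{eq:joint}.

\medskip\noindent\textit{Step 3: no trajectory converges to the truth.} By the Hoeffding and Chernoff bounds, with probability $1-o(1)$, for all $k\ne l$,
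\[
\nm{(\bm V^*_{\times k})^\top\bm A\bm V^*_{\times l}}\le Cm\sqrt{\log n}\le(1-\theta)\frac{mL}2\le(1-\theta)\sum_{i\in\I_k}D_i .
\]
Let $\bm Q\in\mathcal P_K(\OO(d))$. The contribution of $\I_k$ to $\Phi(\bm V^*\bm Q,\bm V^*)$ is at most the left side if $\I_k$ receives the label $l\ne k$. It is at most the right side if $\I_k$ keeps its label. Hence $\Phi(\bm V^*\bm Q,\bm V^*)\le\Phi(\bm V^*,\bm V^*)$.

Suppose that $\epsilon(\bm V^t)\to0$. By compactness, $(\bm V^t,\bm V^{t+1})$ has a limit point $(\bm V^*\bm Q_1,\bm V^*\bm Q_2)$. By continuity and \eqref{eq:inv}, $\bm V^*\bm Q_2\bm Q_1^\top$ maximizes $\Phi(\,\cdot\,,\bm V^*)$ over $\F$. This contradicts \eqref{eq:swap}.
\end{proof}

\begin{proof}[Proof of part (b)]
Here $p\to0$. A node has no neighbor in its own community with probability $\pi=(1-p)^{m-1}\ge n^{-1+\eta/2}$. The number of such nodes has mean $n\pi$ and variance at most $n\pi+n^2\pi^2p/(1-p)$. So with probability $1-o(1)$ there are at least $r=\lfloor\log n\rfloor$ of them. Select the first $r$. Conditionally on $\bm A$ and on the elements of all unselected nodes, the $r$ selected elements are independent and Haar distributed.

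Since $r<m$, each selected node $i$ has an unselected node $j$ in its community. If $\epsilon_\G(\widehat{\bm V})\le1/2$, then $\nm{(\widehat{\bm V}\widehat{\bm V}^\top)_{ij}-\bm R_i^*\bm R_j^{*\top}}_F\le1$. This confines $\bm R_i^*$ to a set of diameter at most $2$ determined by the conditioning. Such a subset of $\G$ is disjoint from its translate by $\mathrm{diag}(-1,-1,1,\dots,1)$, so its Haar measure is at most $1/2$. The conditional probability of success is at most $2^{-r}$.
\end{proof}

\begin{rmk}\label{rmk:fail}
Let $\theta=0$, $K=n^{\gamma+o(1)}$ with $0<\gamma<1$, $mp=a\log n$ and $mq=b\log n$, where $b>0$ is fixed. At the critical value of $a$ and at $u=u_*>0$, we have $J_1+J_2=1$ and $J_2>0$. Take $a$ slightly above its critical value and $u$ slightly above the corresponding $u_*$. Then Theorem \ref{thm:main} applies, while by continuity $J_1<1$ and $J_1+J_2<1+\gamma$. Thus $Kw\pi_1\to\infty$ and $K^2w\pi_1\pi_2\to\infty$. By independence, with probability $1-o(1)$ some $(i,l)$ satisfies both $E_i$ and $F_{il}$, and then $M_{il}>D_i$ as in Step 2. So GPM converges here although condition (i) of \cite[Theorem 1]{CCS} is false.
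\end{rmk}

\subsection{Proof of Theorem \ref{thm:init}}
We will use $K\le\sigma^2L$ and $nq\le\sigma^2L^2$, which imply $\sigma\ge L^{-1/2}\ge n^{-1/2}$. We have $\bm A=L\bm P^*+\bm W_A$, and we work on the event $\nm{\bm W_A}\le C\sigma L\le L/4$ of Lemma \ref{lem:spec}.

\medskip\noindent\textit{Step 1: the projector is accurate on every community.} We show that, with probability $1-O(\sigma)$,
\begin{equation}\label{eq:proj}
\nm{\bm P-\bm P^*}\le C\sigma\qquad\text{and}\qquad\sum_{i\in\I_l}\nm{(\bm P-\bm P^*)_{\times i}}_F^2\le C\sigma^2\quad\text{for all }l .
\end{equation}
The numerical error in $\bm P$ has Frobenius norm at most $\sqrt{nd}\,n^{-2}\le\sigma$, so we may take $\bm P$ to be exact. The first bound is then the $\sin\Theta$ theorem \cite{DK}.

For the second, we adapt the leave-one-out method, used for this model in \cite{FKZspec}, and leave out a whole community. Write $\bm A=\bm A^{(l)}+\bm N$, where $\bm N$ consists of the blocks between $\I_l$ and its complement. Let $\bm P^{(l)}$ be the spectral projector of $\bm A^{(l)}$ for the eigenvalues above $L/2$. It is independent of $\bm N$, and block diagonal with respect to $\I_l$ and its complement. Passing to the block diagonal part does not increase the operator norm, so $\nm{\bm A^{(l)}-L\bm P^*}\le\nm{\bm W_A}$.

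Condition on any value of $\bm A^{(l)}$ with $\nm{\bm A^{(l)}-L\bm P^*}\le C\sigma L$. The two diagonal parts of $\bm P^{(l)}$ have ranks $d$ and $(K-1)d$. The first is within $C\sigma$ of the corresponding part of $\bm P^*$ in operator norm. Both have rank $d$, so the same holds in Frobenius norm. The matrix $\E\bm N^2$ is diagonal, with entries $(n-m)q$ on $\I_l$ and $mq$ elsewhere. Therefore
\[
\E\nm{\bm N\bm P^{(l)}}_F^2=(n-m)qd+mq(K-1)d\le2dnq .
\]
Apply Fact 2 to $\nm{\bm N\bm P^{(l)}}_F=\sup_{\nm{\bm G}_F\le1}\ip{\bm N,\bm G\bm P^{(l)}}$, with $b=2\sqrt d$, $w=2dq$ and $x=\sqrt L$. This gives $\nm{\bm N\bm P^{(l)}}_F\le C\sigma L$. The failure probabilities sum over $l$ to $Ke^{-\sqrt L}\le\sigma^2Le^{-\sqrt L}=O(\sigma^2)$. The Frobenius form of the $\sin\Theta$ theorem, with spectral gap $L/2$, now gives
\[
\nm{\bm P-\bm P^{(l)}}_F=\sqrt2\,\nm{(\bm I-\bm P)\bm P^{(l)}}_F\le\frac{2\sqrt2}L\nm{\bm N\bm P^{(l)}}_F\le C\sigma .
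\]
This proves \eqref{eq:proj}.

\medskip\noindent\textit{Step 2: the scan keeps one candidate per community.} For $i\in\I_l$ we have $m\bm P^*_{\times i}=\bm V^*_{\times l}$. By \eqref{eq:proj}, at least half of the nodes $i\in\I_l$ satisfy $\nm{m\bm P_{\times i}-\bm V^*_{\times l}}_F\le C\sigma\sqrt m$. With probability at least $1-Kn^{-2}$, such a node is drawn from every community. A nearest-point map at most doubles the distance to any point of its target set. So the corresponding candidate is within $C\sigma\sqrt m$ of $\bm V^*_{\times l}$, and its residual is at most $C_2\sigma\sqrt m$ for a constant $C_2$.

Conversely, consider any candidate with residual at most $C_2\sigma\sqrt m$. By \eqref{eq:proj} and Lemma \ref{lem:col}(b), it is within $C\sigma\sqrt m$ of some $\bm V^*_{\times l}\bm Q$. Its support therefore differs from $\I_l$ in $o(m)$ nodes. Two such candidates overlap in more than $m/2$ nodes exactly when they correspond to the same $l$. These candidates are scanned first, so line 4 keeps exactly one of them for each community.

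\medskip\noindent\textit{Step 3: refinement.} Fix $l$, and define $\bm X\in\R^{nd\times d}$ by truncating $\bm A\bm V^*_{\times l}$:
\[
\bm X_i=\max\{D_i,L/2\}\,\bm I_d\quad(i\in\I_l),\qquad\bm X_i=\bm S_{il}\,\mathbf 1\{\nm{\bm S_{il}}\le L/4\}\quad(i\notin\I_l).
\]
Put $r_l=\nm{\bm A\bm V^*_{\times l}-\bm X}_F/L$. Since $\E D_i\ge L$, we have $\E(L/2-D_i)_+^2\le\mathrm{Var}(D_i)\le L$. Expanding the fourth moment of a sum of independent centered terms gives
\[
\E\big[\nm{\bm S_{il}}_F^2\mathbf 1\{\nm{\bm S_{il}}>L/4\}\big]\le\frac{16}{L^2}\,\E\nm{\bm S_{il}}_F^4\le\frac{C(mq+m^2q^2)}{L^2}.
\]
Summing over $i$ and $l$,
\[
\E\sum_lr_l^2\le\frac{dn}L+Cm\,\frac{Knq+(nq)^2}{L^4}\le C\sigma^2m .
\]
So $\sum_lr_l^2\le\sigma m$ with probability $1-O(\sigma)$.

If $\bm Y'\in\mathcal Y$ has $k$ nonzero blocks outside $\I_l$, then it has $k$ zero blocks inside $\I_l$, and
\[
\ip{\bm V^*_{\times l}-\bm Y',\bm X}\ge\frac L4\sum_{i\in\I_l:\,\bm Y_i'\ne\bm0}\nm{\bm Y_i'-\bm I_d}_F^2+kd\Big(\frac L2-\frac L4\Big)\ge\frac L8\nm{\bm Y'-\bm V^*_{\times l}}_F^2 .
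\]
Let $\bm Y\in\mathcal Y$ be at distance $\varepsilon$ from $\{\bm V^*_{\times l}\bm Q:\bm Q\in\OO(d)\}$, and let $\bm Y'=\Pi_{\mathcal Y}(\bm A\bm Y)$. After multiplying both on the right by an orthogonal matrix, we may assume that the distance is attained at $\bm Q=\bm I_d$. Add $\ip{\bm Y'-\bm V^*_{\times l},\bm A\bm Y}\ge0$ to the last display. The Cauchy--Schwarz inequality and Lemma \ref{lem:col}(a) yield
\[
\nm{\bm Y'-\bm V^*_{\times l}}_F\le\frac8L\nm{\bm A\bm Y-\bm X}_F\le8r_l+8\Big(C\sigma+\frac\varepsilon{\sqrt m}\Big)\varepsilon .
\]
For large $n$ and $\varepsilon\le\sqrt m/32$, the right side is at most $8r_l+\varepsilon/2\le\sqrt m/32$. By induction, the distance after line 5 is at most $16r_l+C\sigma\sqrt m/K$. The squares of these distances sum over $l$ to at most $C\sigma m$. Finally, $\Pi_\F$ at most doubles the distance to the corresponding point $\bm V^*\bm Q\in\F$. \qed

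\subsection{Proof of Proposition \ref{prop:compare}}
(a) Dividing $\alpha$, $\beta$ and $z$ by $K$, we may assume that $K=1$. Put $\phi(s)=e^s-1-s$ and $t=\log(\alpha/z)>0$. The hypothesis reads $z\phi(t)\ge1$. Since $I$ is nondecreasing in $\alpha$, we may lower $\alpha$ until $z\phi(t)=1$. Then $\alpha(1-e^{-t})=1+zt$. By concavity and Lemma \ref{lem:psi},
\[
I(\alpha,\beta)\ge\frac st(1+zt)-\frac{z^2}2\phi(s)\qquad(0\le s\le t).
\]
If $t>1/2$, the choice $s=t$ gives $I\ge1+zt-z/2>1$. If $t\le1/2$, we use $2\phi(u)\le u^2(1+u)$ for $u\in[0,1]$. The choice $s=2/z=2\phi(t)\le t$ then gives $I\ge(2s+2)-(1+s)>1$.

(b) As in the proof of Lemma \ref{lem:exp}, the supremum may be restricted to $t\le2p/(\nu q)=o(1)$. Uniformly in this range, $1-e^{-t}=(1+o(1))t$ and $\psi(t)-1=(1+o(1))\nu t^2/2$. Maximizing the resulting quadratic proves the claim.

(c) Take $t=\log(1/\zeta)/(1-\theta)$, so that the first term of $g(t)$ equals $(1-\zeta)mp$. We have $e^{-\theta t}\psi(t)=\zeta^{-1}\E e^{-t(1-\xi)}$. This tends to $0$ as $\theta\uparrow1$, because $\Pr(\xi=1)=0$. So the second term of $g(t)$ is nonnegative once $\theta$ is close enough to $1$. \qed

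\end{appendices}
\end{document}
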